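# Minimax Dynamic Topic Modeling under the Hypergraphical Representation: Pooling across Time without Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic topic models describe how the themes of a corpus change over time. Gao, Ye, Nie and Qu (2026) proposed a hypergraph-based model that separates word occurrence from word repetition. For $n$ documents and $p$ words, they bounded the weighted error of projected gradient descent by $\max\{n,p\}\log^2(n+p)$. Their theorem requires a good starting point, curvature conditions along the iterates, a bounded number of time windows, and documents that use a fixed fraction of the vocabulary. We give a polynomial-time estimator that needs none of these conditions. It places the topic profiles of all windows in one matrix and shrinks the singular values of that matrix, so it pools information over time without matching topic labels. Its error adapts to the unknown pattern of evolution. Matching lower bounds give the minimax rate of each of the three latent factors, for any polynomial number of windows and any amount of drift. In the original setting the minimax weighted error is $n\log n+p$. We also show that the curvature conditions cannot be dropped from the guarantee for gradient descent.

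## 1 Introduction

Topic models summarize a corpus by a few topic–word profiles and by the weight that each document gives to each topic. When documents arrive over many time windows, the profiles change, and a single window often contains few documents relative to the vocabulary. The statistical question is how much one window can learn from the others.

The classical models are probabilistic latent semantic indexing (Hofmann, 1999) and latent Dirichlet allocation (Blei et al., 2003), with its dynamic version (Blei and Lafferty, 2006). Finite-sample theory is mostly static. It includes Klopp et al. (2023) and Ke and Wang (2024) for multinomial counts, and Chen and Gu (2024), Chen et al. (2024) and Snider et al. (2026) for related mixed-membership models. Gao, Ye, Nie and Qu (2026), abbreviated GYNQ, introduced a dynamic model in which occurrence and repetition have separate profiles. To our knowledge, their Theorem 4.2 and Corollary 4.1 are the best available error bounds for this model.

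These results leave three issues open. First, they assume an initial value near the truth and restricted strong convexity along the optimization path. Second, they require a bounded number of windows, so they do not quantify the benefit of a long history. Third, no lower bound accompanies them.

We approach these issues through the matrix whose columns are the profiles of all topics in all windows. Persistent topics make this matrix nearly low rank, and its singular values do not depend on how topics are labeled. It can therefore be denoised without solving an alignment problem.

The article makes three contributions. First, Theorem 4.1 gives a global guarantee for all three factors. It allows short documents, a growing number of windows, and topics that appear and disappear. Second, Theorem 4.2 shows that the rates are minimax optimal, including the logarithm. Suppose there are $T$ windows of $m$ documents, with about $N$ distinct words per document and mean squared drift $\Delta^2$. The normalized squared error of each profile factor then has minimax order

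$$
\frac{\log n}{N}+\frac{p}{nN}+\min\Big\{\Delta^2,\frac{p}{mN}\Big\},\qquad n=mT .
$$

Third, Proposition 4.1 shows that projected gradient descent does not contract at a dimension-free rate under the model assumptions alone.

Several tools come from earlier work. Finding anchor documents by successive projections follows Klopp et al. (2023) and Chen and Gu (2024), and relies on Gillis and Vavasis (2014). Singular value shrinkage and its oracle inequalities are due to Cai et al. (2010) and Koltchinskii et al. (2011), among others. Low-rank pooling of task-specific estimates is familiar in multi-task learning (Tian et al., 2023). Inverse-probability weighting goes back to Horvitz and Thompson (1952). The logarithmic term in our lower bound uses moment matching (Lepski et al., 1999), and adapts the argument of Carpentier et al. (2021) for the smallest of many Gaussian means.

Section 2 recalls the representation, and Section 3 gives the model and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

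## 2 Hypergraph Representation of Documents

Write the count vector of a document as $e+r$. The vector $e\in\{0,1\}^p$ marks the words that appear and forms the hyperedge. The vector $r$ counts their further repetitions. Put $|e|=\sum_j e_j$ and $s=\sum_j r_j$.

Let $q\in(0,1)^p$, and let $\lambda\in(0,\infty)^p$ satisfy $\sum_j\lambda_j=p$. In the H-Multinomial model of GYNQ, the $e_j$ are independent $\mathrm{Bernoulli}(q_j)$ variables, and

$$
r\mid(e,s)\sim\mathrm{Multinomial}(s,\pi),\qquad \pi_j=\frac{\lambda_je_j}{\langle\lambda,e\rangle}. \tag{2.1}
$$

If $e=0$, then $r=0$.

The normalization in (2.1) is nonlinear, but reweighting removes it. For $s\ge1$, set $\omega=\langle\lambda,e\rangle/s$ and $y_j=\omega r_j/q_j$. For $s=0$, set $y=0$. When $s\ge1$,

$$
y_j-\lambda_j=\frac{\lambda_j}{q_j}(e_j-q_j)+\frac{\omega}{q_j}(r_j-s\pi_j). \tag{2.2}
$$

The first term is centered, and the second is centered given $(e,s)$. Since $\sum_j\lambda_j=p$, the unknown factor $\omega$ can be approximated by rescaling $(r_j/q_j)_j$ to have sum $p$.

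## 3 Dynamic Topic Modeling

### 3.1 General Principles

The estimator rests on three observations. First, the document weights involve few parameters per document and can be recovered within each window. Second, the profiles are high-dimensional and gain from pooling, which can be done in a way that ignores labels. Third, (2.2) turns the repetition layer into a linear regression with the same design as the occurrence layer.

### 3.2 Model Specification via Low-Rank Factorization

Window $t\in[T]$ contains $n_t$ documents. Put $n=\sum_tn_t$ and $m=n/T$. All documents are independent. Let $E_t$, $Y_t$, $Q_t$ and $\Lambda_t$ have rows $e_{ti}$, $y_{ti}$, $q_{ti}$ and $\lambda_{ti}$. The window has $K_t\le K$ active topics, and

$$
Q_t=W_tP_t^\top,\qquad \Lambda_t=W_tA_t^\top,\qquad W_t\in\mathbb R^{n_t\times K_t},\quad P_t,A_t\in\mathbb R^{p\times K_t}.
$$

We keep only the active columns, and write $\theta=(W_t,P_t,A_t)_{t\le T}$.

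**Assumption 3.1 (Repetition scaling).** Given $e_{ti}$, the total $s_{ti}$ has a law that does not depend on $\theta$. For constants $0<\underline\rho\le\bar\rho$, it satisfies $\lfloor\underline\rho|e_{ti}|\rfloor\le s_{ti}\le\bar\rho|e_{ti}|$.

**Assumption 3.2 (Feasibility and anchors).** Fix $0<l_p<u_p<1$ and $0<l_a<1<u_a$, and let $\nu\in(0,1]$. For every $t$:

1. The rows $w_{ti}$ of $W_t$ lie in the probability simplex, and every vertex of the simplex is one of these rows.
2. The entries of $P_t/\nu$ lie in $[l_p,u_p]$.
3. The entries of $A_t$ lie in $[l_a,u_a]$, and each column of $A_t$ sums to $p$.

A document has about $N:=\nu p$ distinct words. GYNQ treat $\nu=1$, while we allow $\nu\to0$. We assume no relation between different windows. Define the stacked profile matrices and the noise level

$$
\mathbf P=\nu^{-1}[P_1,\dots,P_T],\qquad \mathbf A=[A_1,\dots,A_T],\qquad \tau=\sqrt{\frac{p+T}{m\nu}} .
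$$

### 3.3 Estimation Algorithm

Let $\sigma_\ell(M)$ be the $\ell$th largest singular value of $M$, and let $\|M\|=\sigma_1(M)$. Let $\mathrm{SVT}_\kappa(M)$ be the matrix obtained by replacing each singular value $\sigma_\ell$ by $(\sigma_\ell-\kappa)_+$.

The successive projection algorithm (SPA) selects the point of largest norm, projects all points onto its orthogonal complement, and repeats.

The procedure uses $\nu$, $K$, the bounds in Assumption 3.2, the constant $c_0$ of Assumption 4.1 below, and a tuning constant $C_1$. If a step is undefined, it returns any feasible value.

**Algorithm 1.**

*Step 1 (weights).* Do the following in each window, with $t$ suppressed.

- (a) Let $\hat K$ be the number of singular values of $E$ above $\frac12c_0^2\nu\sqrt{n_tp}$.
- (b) Assign the documents independently and uniformly to folds $H_1,H_2,H_3$. Let $E_{(h)}$ consist of the rows of $E$ in $H_h$.
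- (c) For $h=1,2$, form the $p\times\hat K$ matrix of leading right singular vectors of $E_{(h)}$. Project each row onto the ball of radius $\sqrt{K/p}/c_0$, and call the result $\Phi_h$. Let $\hat U$ contain the $\hat K$ leading left singular vectors of $E_{(3)}$.
- (d) Taking $h=2$ for $i\in H_1$ and $h=1$ otherwise, set
$$x_i=\sqrt m\,\big(\Phi_h^\top E_{(3)}^\top\hat U\big)^{-1}\Phi_h^\top e_i .$$
- (e) Let the columns of $\hat G$ be the $\hat K$ points that SPA selects from $\{x_i\}$. Let $\hat w_i$ be the projection of $\hat G^{-1}x_i$ onto the simplex. Put $\hat\Gamma=\hat W(\hat W^\top\hat W)^{-1}$.

*Step 2 (occurrence).* Compute
$$\mathrm{SVT}_{C_1\tau}\big(\nu^{-1}[E_1^\top\hat\Gamma_1,\dots,E_T^\top\hat\Gamma_T]\big).$$
Clip its entries to $[l_p,u_p]$ and multiply by $\nu$. The result is $[\hat P_1,\dots,\hat P_T]$.

*Step 3 (repetition).* Put $\hat Q_t=\hat W_t\hat P_t^\top$, and let $\hat Y_t$ have entries
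$$\hat y_{tij}=p\,\frac{r_{tij}/\hat q_{tij}}{\sum_u r_{tiu}/\hat q_{tiu}} .$$
Compute $\mathrm{SVT}_{C_1\tau}([\hat Y_1^\top\hat\Gamma_1,\dots,\hat Y_T^\top\hat\Gamma_T])$. Project each column onto $\{x\in[l_a,u_a]^p:\sum_jx_j=p\}$. The result is $[\hat A_1,\dots,\hat A_T]$.

In Step 1(d), each document is projected onto directions estimated from other documents. The inverse matrix puts the two projections in a common coordinate system. The algorithm runs in polynomial time and needs no starting value.

## 4 Theoretical Properties

Section 4.1 gives the remaining assumption and the losses. Section 4.2 gives the upper bounds, and Section 4.3 shows that they are optimal. Section 4.4 returns to gradient descent.

### 4.1 Regularity Assumptions

**Assumption 4.1 (Non-degeneracy).** For a constant $c_0\in(0,1)$ and every $t$,

$$
c_0m\le n_t\le m/c_0,\qquad \sigma_{K_t}(W_t)\ge c_0\sqrt{n_t},\qquad \sigma_{K_t}(P_t)\ge c_0\nu\sqrt p .
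$$

The hypotheses of GYNQ Theorem 4.2 imply our three assumptions with $\nu=1$. Their condition $n_t\ge c_nn$ also forces $T$ to be bounded. We do not need their lower bound on the singular values of $A_t$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K,c_0,l_p,u_p,l_a,u_a,\underline\rho,\bar\rho$. For permutation matrices $R_t$, define

$$
\mathcal L_W=\frac1n\sum_t\|\hat W_tR_t-W_t\|_F^2,
$$
$$
\mathcal L_P=\frac1{Tp\nu^2}\sum_t\|\hat P_tR_t-P_t\|_F^2,\qquad
\mathcal L_A=\frac1{Tp}\sum_t\|\hat A_tR_t-A_t\|_F^2 .
$$

The upper bounds hold with the same $R_t$ in all three losses. The lower bounds hold even when each loss is minimized separately over the $R_t$.

For $\nu=1$, the error metric of GYNQ is

$$
\mathrm{err}(\hat\theta)=\sum_t\min_{R_t}\Big\{\kappa_{W_t}\|\hat W_tR_t-W_t\|_F^2+\kappa_{P_t}\|\hat P_tR_t-P_t\|_F^2+\kappa_{A_t}\|\hat A_tR_t-A_t\|_F^2\Big\}.
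$$

Here $\kappa_{W_t}=\|P_t\|^2+\|A_t\|^2\asymp p$ and $\kappa_{P_t}=\kappa_{A_t}=\|W_t\|^2\asymp m$. When all topics are active, this metric is therefore of order $np\min_{(R_t)}(\mathcal L_W+\mathcal L_P+\mathcal L_A)$.

We measure the temporal complexity of a stacked matrix by

$$
\mathcal S(M)=\frac1{Tp}\sum_{\ell\ge1}\min\{\sigma_\ell(M)^2,\tau^2\}.
$$

Let $M$ be $\mathbf P$ or $\mathbf A$, and let $M'$ be any matrix of rank at most $J$. The Eckart–Young theorem and the bound $\operatorname{rank}M\le K\min\{p,T\}$ give

$$
\mathcal S(M)\le J\Big(\frac1{n\nu}+\frac1{mN}\Big)+\frac{\|M-M'\|_F^2}{Tp},\qquad \mathcal S(M)\le\frac{2K}{m\nu}. \tag{4.1}
$$

### 4.2 Main Results

**Theorem 4.1 (Global error bounds).** There are constants $C_0,C_1,C$ with the following property. Let Assumptions 3.1, 3.2 and 4.1 hold, let $\delta\in(0,1/2]$, and suppose that

$$
\nu\min\{m,p\}\ge C_0\log\frac{n+p}{\delta}. \tag{4.2}
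$$

Put $\epsilon^2=\log(n/\delta)/N$. With probability at least $1-\delta$, Algorithm 1 has $\hat K_t=K_t$ for every $t$, and there are permutations $R_t$ such that

$$
\begin{aligned}
\mathcal L_W\le\max_{t,i}\|R_t^\top\hat w_{ti}-w_{ti}\|^2&\le C\epsilon^2,\\
\mathcal L_P&\le C\{\epsilon^2+\mathcal S(\mathbf P)\},\\
\mathcal L_A&\le C\{\epsilon^2+\mathcal S(\mathbf P)+\mathcal S(\mathbf A)\}.
\end{aligned}
$$

Condition (4.2) asks that each document contain logarithmically many words, and that each word occur in logarithmically many documents of each window. In the setting of GYNQ, it is weaker than their requirement $\min\{n,p\}\gtrsim\log^2((n+p)/\delta)$.

GYNQ assume that there are $K$ topics overall, with active set $\mathcal I_t\subset[K]$ in window $t$. Let $\bar P_k$ and $\bar A_k$ be the averages of the profiles of topic $k$ over the windows in which it is active. Define the drift by

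$$
\Delta(\theta)^2=\frac1{Tp}\sum_t\sum_{k\in\mathcal I_t}\Big(\nu^{-2}\|P_{tk}-\bar P_k\|^2+\|A_{tk}-\bar A_k\|^2\Big).
$$

For $\nu=1$, the quantity $Tp\Delta(\theta)^2$ is their temporal deviation criterion with unit weights.

**Corollary 4.1 (Arbitrary drift).** If there are $K$ topics overall, then on the event of Theorem 4.1,

$$
\mathcal L_P+\mathcal L_A\le C\Big(\frac{\log(n/\delta)}{N}+\frac1{n\nu}+\min\Big\{\Delta(\theta)^2,\frac1{m\nu}\Big\}\Big).
$$

In particular, if $\nu=1$ and all topics are active in every window, then

$$
\mathrm{err}(\hat\theta)\le C\big(n\log(n/\delta)+p+\min\{np\Delta(\theta)^2,\,Tp\}\big).
$$

When a topic is inactive, GYNQ set its weights to zero and its profiles to $\bar P_k$ and $\bar A_k$. They include these imputed columns in the error. Imputation does require labels, and they assume that the true labeling is the unique minimizer of their criterion.

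We use a quantitative form of that assumption. A *labeling* maps the active columns of each window injectively into $[K]$. Let $\mathfrak g$ be the smallest excess of the criterion over its true value, among labelings that are not a global permutation of the true one.

**Corollary 4.2 (The setting of GYNQ).** In Theorem 4.1, let $\nu=1$ and $T\le T_0$, with $K$ topics overall. Constants may now depend on $T_0$. Suppose that all topics are active in every window, or that $\mathfrak g\ge Cp(\epsilon^2+1/n)^{1/2}$. In the second case, label the output of Algorithm 1 by minimizing the estimated criterion, and impute the inactive columns. Then, with probability at least $1-\delta$,

$$
\mathrm{err}(\hat\theta)\le C\big(n\log(n/\delta)+p\big).
$$

The table compares the bounds for $\nu=1$, bounded $T$ and $\delta=1/n$.

| Loss | GYNQ (local and conditional) | This article (global and minimax) |
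|---|---|---|
| $\mathrm{err}$ | $\max\{n,p\}\log^2(n+p)$ | $n\log n+p$ |
| $\mathcal L_W$ | $\log^2(n+p)/\min\{n,p\}$ | $(\log n)/p$ |
| $\mathcal L_P,\ \mathcal L_A$ | $\log^2(n+p)/\min\{n,p\}$ | $(\log n)/p+1/n$ |

### 4.3 Minimax Optimality

Let $n_t=m$ and $K_t=K$ for all $t$. Among the parameters that satisfy our assumptions, consider two kinds of classes.

- For $\Delta\ge0$, the *drift class* is $\{\theta:\Delta(\theta)\le\Delta\}$. For this class, put
$$\mathcal D=\min\{\Delta^2,1/(m\nu)\}.$$
- For $d_1\ge d_2\ge\dots\ge0$, the *spectral class* consists of all $\theta$ such that $\max\{\sigma_{K+\ell}(\mathbf P),\sigma_{K+\ell}(\mathbf A)\}\le d_\ell$ for every $\ell\ge1$. For this class, put
$$\mathcal D=\frac1{Tp}\sum_{\ell\le\min\{p,T\}}\min\{d_\ell^2,\tau^2\}.$$

Set $\beta=\frac14\min\{(u_p-l_p)/2,\ 1-l_a,\ u_a-1\}$, and define the rates

$$
\mathcal R_W=\frac{\log n}{N},\qquad \mathcal R_P=\mathcal R_A=\frac{\log n}N+\frac1{n\nu}+\mathcal D .
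$$

**Theorem 4.2 (Minimax rates).** Fix $a>0$, on which constants may now depend. Let $K\ge2$, $c_0\le\beta/(4\sqrt K)$ and $T\le m^a$. Let (4.2) hold with $\delta=1/n$ and $C_0$ large enough. Let $\Theta$ be a drift class or a spectral class. For each $X\in\{W,P,A\}$:

1. Algorithm 1 satisfies $\sup_{\theta\in\Theta}\mathbb P_\theta(\mathcal L_X>C\mathcal R_X)\le1/n$.
2. Every estimator satisfies $\sup_{\theta\in\Theta}\mathbb P_\theta(\mathcal L_X\ge c\,\mathcal R_X)\ge1/8$.

Algorithm 1 does not use $\Delta$ or $(d_\ell)$, so it is optimal over all these classes at once. Taking $\nu=1$ and $\Delta=0$ shows that the order $n\log n+p$ in Corollary 4.2 cannot be improved.

The case $T=1$ shows that a static method applied to one window has worst-case profile error at least of order $1/(m\nu)$. When $p\ge m\log n$ and the drift is small, pooling improves on this by a factor of order $\min\{T,p/(m\log n)\}$.

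### 4.4 The Role of Local Curvature

Let $T=1$ and $\nu=1$, and write $\theta^*$ for the truth. Let $f$ be the negative log-likelihood. The feasible set is defined by the simplex, box and sum constraints of Assumption 3.2. The algorithm of GYNQ is then projected gradient descent on $f$, with block step sizes $\eta_0/\kappa_W$, $\eta_0/\kappa_P$ and $\eta_0/\kappa_A$. Denote its iterates by $\theta^{(\ell)}$.

**Proposition 4.1.** Let $\theta^*$ satisfy our assumptions with $K_1=K\ge2$. Suppose the entries of $P^*$ and $A^*$ are at least $c_0$ away from the ends of their intervals. For each $\alpha\in(0,c]$, there is a feasible $\theta^{(0)}$ with $\mathrm{err}(\theta^{(0)})\asymp\alpha^2np$ such that, with probability at least $1-e^{-(n+p)}$,

$$
\mathrm{err}(\theta^{(\ell)})\ge\tfrac14\,\mathrm{err}(\theta^{(0)})
$$

whenever

$$
0<\eta_0\le\frac{c}{1+\max_{i,j}r_{ij}}\qquad\text{and}\qquad \eta_0\ell\le\frac{c\,\alpha^2\min\{n,p\}}{\log(n+p)} .
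$$

GYNQ obtain a contraction factor $1-\eta_0\psi_0$ with $\psi_0$ independent of $n$ and $p$. Fix $\alpha$, let $n=p\to\infty$, and take $\ell=\lceil3/(\eta_0\psi_0)\rceil$. The proposition then shows that such a factor cannot follow from the model assumptions and a starting radius of order $np$. This does not contradict their theorem, which assumes the missing curvature.

## 5 Examples of Temporal Evolution

Assume (4.2) and $T\le p$, and take $\delta=1/n$. The following bounds come from Theorem 4.1 and (4.1). The algorithm and its tuning are the same in both examples.

**Births, deaths and change points.** Suppose that $\mathbf P$ and $\mathbf A$ each have at most $J$ distinct columns, which may occur in any temporal order. Then

$$
\mathcal L_P+\mathcal L_A\lesssim\frac{\log n}N+\frac J{n\nu}.
$$

The total number of topics may grow, and topics from different windows need not be separated.

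**Smooth evolution.** Suppose that there are $K$ topics and that, for some $b\in(0,1]$,

$$
\nu^{-1}\|P_{tk}-P_{t'k}\|+\|A_{tk}-A_{t'k}\|\le C\sqrt p\,\big(|t-t'|/T\big)^b .
$$

Freezing the profiles on $J$ consecutive blocks gives rank at most $KJ$ and normalized squared error $O(J^{-2b})$. Optimizing over $J$ gives

$$
\mathcal L_P+\mathcal L_A\lesssim\frac{\log n}N+\min\Big\{(n\nu)^{-2b/(2b+1)},\frac1{m\nu}\Big\}.
$$

## 6 Conclusion

We have determined the minimax rates of the dynamic H-Multinomial model and attained them without initialization or curvature assumptions. The cost of temporal variation is governed by the singular values of the stacked profiles, and it can be attained without aligning topics.

Some questions remain. The guarantees concern Algorithm 1 rather than the penalized likelihood estimator, and its tuning uses the model constants. We do not claim that the logarithm is sharp when $T$ is superpolynomial in $m$. We also do not treat windows so small that (4.2) fails.

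---

## Supplementary Material

Appendix A proves the main results. Appendix B contains the technical lemmas, and Appendix C states the published results that we use. We write $L=\log((n+p)/\delta)$ and $\Gamma_t=W_t(W_t^\top W_t)^{-1}$. The largest absolute entry of $M$ is $\|M\|_{\max}$.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 4.1

Work on the intersection of the events of Lemmas B.1–B.3, which has probability at least $1-\delta$. Lemma B.2 gives the claims about $\hat K_t$ and the weights. Steps 2 and 3 commute with permutations of the columns within a window, so we may take $R_t=I$. Choose $C_1$ at least as large as the constant in Lemma B.3.

*Occurrence.* Since $Q_t^\top\Gamma_t=P_t$, the matrix thresholded in Step 2 equals $\mathbf P+\mathbf Z_P+\mathbf B_P$, where

$$
\mathbf Z_P=\nu^{-1}\big[(E_t-Q_t)^\top\Gamma_t\big]_{t\le T},\qquad \mathbf B_P=\nu^{-1}\big[E_t^\top(\hat\Gamma_t-\Gamma_t)\big]_{t\le T}.
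$$

The column sums of $E_t$ are at most $Cm\nu$, and $\|\hat\Gamma_t-\Gamma_t\|_{\max}\le C\epsilon/m$. Hence $\|\mathbf B_P\|_F^2\le CTp\epsilon^2$. Lemma B.3 gives $\|\mathbf Z_P\|\le C_1\tau$. Clipping does not increase the error, so Lemma B.4 gives the bound on $\mathcal L_P$.

*Repetition.* Fix a window and suppress $t$. Let $b_j$ be the Euclidean norm of row $j$ of $(\hat P-P)/\nu$, and put $\phi_{ij}=q_{ij}/\hat q_{ij}$.

Both $q_{ij}$ and $\hat q_{ij}$ lie in $[\nu l_p,\nu u_p]$. Also $|\hat q_{ij}-q_{ij}|\le\nu(b_j+C\epsilon)$. Therefore

$$
c\le\phi_{ij}\le C,\qquad|\phi_{ij}-1|\le C(b_j+\epsilon).
$$

By definition, $\hat y_{ij}=y_{ij}\phi_{ij}/\mu_i$, where $\mu_i=p^{-1}\sum_uy_{iu}\phi_{iu}$. Lemma B.1(d) gives

$$
\mu_i\ge c,\qquad|\mu_i-1|\le C\{\epsilon+(Yb)_i/p\}.
$$

Combining these bounds with Lemma B.2 yields

$$
|\hat y_{ij}\hat\Gamma_{ik}-y_{ij}\Gamma_{ik}|\le\frac Cm\,y_{ij}\Big\{\epsilon+b_j+\frac{(Yb)_i}p\Big\}.
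$$

Sum over $i$ and use $\sum_iy_{ij}\le Cm$. This gives

$$
\big|(\hat Y^\top\hat\Gamma-Y^\top\Gamma)_{jk}\big|\le C\Big\{\epsilon+b_j+\frac{(Y^\top Yb)_j}{mp}\Big\}.
$$

The matrix $Y$ is nonnegative, with row sums at most $Cp$ and column sums at most $Cm$. Thus $\|Y\|^2\le Cmp$, and

$$
\|\hat Y^\top\hat\Gamma-Y^\top\Gamma\|_F^2\le C(p\epsilon^2+\|b\|^2).
$$

This bound is deterministic on our event, so $\hat Q$ need not be independent of the counts.

Now sum over the windows and use $\Lambda_t^\top\Gamma_t=A_t$. The matrix thresholded in Step 3 equals $\mathbf A+\mathbf Z_A+\mathbf B_A$, where

$$
\mathbf Z_A=\big[(Y_t-\Lambda_t)^\top\Gamma_t\big]_{t\le T},\qquad\|\mathbf B_A\|_F^2\le CTp(\epsilon^2+\mathcal L_P).
$$

Apply Lemmas B.3 and B.4 again. The final projection is onto a convex set that contains the true columns, so it does not increase the error. ∎

### A.2 Proofs of Corollaries 4.1 and 4.2

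Replacing each column of $\mathbf P$ or $\mathbf A$ by its temporal average gives a matrix of rank at most $K$. Its squared distance from the original is at most $Tp\Delta(\theta)^2$. Corollary 4.1 follows from (4.1) and $1/(mN)\le C\epsilon^2$. It also gives the first case of Corollary 4.2.

In the second case, Theorem 4.1 and (4.1) give

$$
\|\hat{\mathbf P}-\mathbf P\|_F^2+\|\hat{\mathbf A}-\mathbf A\|_F^2\le Cp(\epsilon^2+1/n).
$$

For any labeling, the criterion equals $\|\mathbf P\Pi\|_F^2+\|\mathbf A\Pi\|_F^2$. Here $\Pi$ is the orthogonal projection that subtracts the mean within each label. The true and estimated stacked matrices have Frobenius norm at most $C\sqrt p$. So the estimated and true criteria differ by at most $Cp(\epsilon^2+1/n)^{1/2}$, uniformly over labelings.

The gap condition therefore makes the minimizer correct up to a global permutation. There are at most $(K!)^{T_0}$ labelings to compare. By convexity, the squared error of an imputed column is at most the total squared error of the active columns of that topic. Each topic is imputed at most $T_0$ times, and the imputed weights are exact. ∎

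### A.3 Proof of Theorem 4.2

*Upper bounds.* For drift classes, use Corollary 4.1. For spectral classes, the first $K$ singular values contribute at most $K\{1/(n\nu)+1/(mN)\}$ to $\mathcal S$. At most $K\min\{p,T\}$ further singular values are nonzero. Since $(d_\ell)$ is nonincreasing, they contribute at most $K\mathcal D$.

*Base profiles for the lower bounds.* It suffices to prove a lower bound for each term of $\mathcal R_X$. By (4.2), $m$ and $p$ exceed any prescribed constant.

Choose $v_1,\dots,v_K\in\{0,\pm1\}^p$ with disjoint supports. Let each have $\lfloor p/(2K)\rfloor$ entries equal to $1$ and as many equal to $-1$. Put

$$
P^0_k=\nu\Big(\frac{l_p+u_p}2\mathbf 1+\beta v_k\Big),\qquad A^0_k=\mathbf 1+\beta v_k .
$$

The vectors $\mathbf 1,v_1,\dots,v_K$ are orthogonal. Hence $\sigma_K(P^0/\nu)$ and $\sigma_K(A^0)$ are at least $\beta\sqrt{p/(2K)}$. Below, $\gamma>0$ is a small constant.

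**The terms $1/(n\nu)$ and $\mathcal D$.** Make all documents pure, and divide each window as evenly as possible among the topics. Let $p'=\lfloor p/2\rfloor$.

We perturb the first column of $P_t/\nu$ when $X=P$, and the first column of $A_t$ when $X=A$. For each $j\le p'$, add $\zeta_{jt}g_{jt}$ to coordinate $2j-1$ and subtract it from coordinate $2j$. The $\zeta_{jt}$ are uniform random signs. We use three designs.

1. The signs $\zeta_{jt}=\zeta_j$ are independent over $j$ and constant in $t$, and $g_{jt}=\gamma/\sqrt{n\nu}$.
2. All signs are independent, and $g_{jt}=\gamma\min\{\Delta,(m\nu)^{-1/2}\}$.
3. All signs are independent, and $g_{jt}=\gamma\min\{d_\ell,\tau\}/\sqrt{p+T}$. Here $\ell=t$ if $T\le p$, and $\ell=j$ otherwise.

In each design $g_{jt}\le\gamma$. So the model assumptions hold when $\gamma$ is small. Design 1 is static and belongs to every class. Design 2 belongs to the drift class.

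In Design 3, the matrix $(\zeta_{jt}g_{jt})$ is the product of the sign matrix $\zeta$ and a diagonal matrix. By Lemma C.3, $\|\zeta\|\le C\sqrt{p+T}$ with probability at least $0.99$. On that event, the $\ell$th singular value of the stacked perturbation is at most $C\gamma d_\ell\le d_\ell$. The stacked base profiles have rank $K$, so Weyl's inequality puts the parameter in the spectral class.

Let $V=\sum_{j,t}g_{jt}^2$. Then $V/(Tp)\ge c\gamma^2/(n\nu)$ in Design 1, and $V/(Tp)\ge c\gamma^2\mathcal D$ in Designs 2 and 3. When $T>p$, the last claim uses the monotonicity of $(d_\ell)$.

Flip one sign of amplitude $g$, and consider one affected document.

- If $X=P$, two Bernoulli means change by $2\nu g$, and the law of $(s,r)$ given $e$ is unchanged. The Kullback–Leibler divergence is at most $C\nu g^2$.
- If $X=A$, only the law of $r$ given $(e,s)$ changes. For $e\ne0$,
$$
\chi^2(\pi',\pi)=\frac{\operatorname{Var}_\pi(\lambda'/\lambda)}{\{\mathbb E_\pi(\lambda'/\lambda)\}^2}\le Cg^2\,\frac{e_{2j-1}+e_{2j}}{|e|}.
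$$
Multiply by $s\le\bar\rho|e|$ and take expectations. The divergence is again at most $C\nu g^2$.

A sign affects at most $n$ documents in Design 1, and at most $m$ documents otherwise. The total divergence is thus at most $C\gamma^2$. By Pinsker's inequality, every decoder misclassifies each sign with probability at least $1/4$.

Given an estimator, let $\hat\zeta$ index the nearest parameter of the design in the loss $\mathcal L_X$. Put $H=\sum_{j,t}g_{jt}^2\mathbf 1\{\hat\zeta_{jt}\ne\zeta_{jt}\}$. Since $\mathbb EH\ge V/4$ and $H\le V$, we have $\mathbb P(H\ge V/8)\ge1/7$.

After normalization, distinct base columns are at least $c\sqrt p$ apart, and the perturbations have norm at most $\gamma\sqrt p$. So the identity is the best permutation between two parameters of the design, and their loss is $8H/(Tp)$. The square root of the permutation-minimized loss satisfies the triangle inequality. Hence $\mathcal L_X\ge2H/(Tp)$.

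It follows that, with probability at least $1/7-0.01>1/8$ under the prior, the parameter lies in $\Theta$ and $\mathcal L_X\ge V/(4Tp)$.

**The term $(\log n)/N$.** Say that a document has *position* $x\in[0,1]$ if its parameters are

$$
q(x)=(1-x)P^0_1+xP^0_2,\qquad\lambda(x)=(1-x)A^0_1+xA^0_2 .
$$

Take $\eta\le1/4$ and the laws $\mu_0,\mu_1$ from Lemma B.5. We compare two hypotheses. Both are static, and both use the base profiles for topics $2,\dots,K$. Topic 1 has position $0$ under hypothesis 0, and position $\eta$ under hypothesis 1.

In each window, fix $\lfloor m/(2K)\rfloor$ pure documents for each topic $k\ge2$. Fix as many documents at position $\eta$. At least $m/2$ documents remain. Under hypothesis $h$, draw their positions independently from $\mu_h$.

Under hypothesis 1, all positions lie in $[\eta,2\eta]$. They are therefore convex combinations of topics 1 and 2, and the documents at $\eta$ are anchors. Under hypothesis 0, some window lacks an anchor for topic 1 with probability at most $Te^{-\sqrt m/2}\le1/8$.

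The identity matrix with its first row replaced by $(1-\eta,\eta,0,\dots,0)$ has smallest singular value at least $1/2$. Together with the fixed documents, this gives Assumption 4.1 under both hypotheses. Outside the event just described, all parameters therefore lie in $\Theta$.

By Lemma B.5, the two laws of the data have total variation distance at most $n\,m^{-a-2}\le1/m$.

The hypotheses are separated in each loss.

- The vector $q(\eta)/\nu$ is at least $c\eta\sqrt p$ away from every column of $P^0/\nu$. The same holds for $\lambda(\eta)$ and $A^0$.
- The fixed documents at position $\eta$ have weights $(1-\eta,\eta,0,\dots,0)$ under hypothesis 0, and are pure under hypothesis 1. They form a fixed fraction of each window.

For $X=W$, restrict the loss to these fixed documents. In all three cases, the two targets are then deterministic and at loss at least $c\eta^2$ from each other, for every choice of permutations.

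Le Cam's two-point inequality shows that, under one hypothesis, $\mathcal L_X\ge c\eta^2$ with probability at least $(1-1/m)/2$. Removing the event that an anchor is missing leaves probability at least $1/4$. Finally, $\eta^2\ge c(\log m)/N\ge c(\log n)/N$. ∎

### A.4 Proof of Proposition 4.1

Let $M=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top/K$ and $\theta^{(0)}=(W^*M,\,P^*M^{-1},\,A^*M^{-1})$. The matrix $M$ is symmetric and fixes $\mathbf 1$, and $\|M^{-1}-I\|\le C\alpha$. Hence $\theta^{(0)}$ is feasible for small $\alpha$. Moreover,

$$
f(\theta^{(0)})=f(\theta^*),\qquad\mathrm{err}(\theta^{(0)})\le C\alpha^2np .
$$

For every permutation $R$, all entries of $MR$ are at least $\alpha/K$. So $\|W^*(MR-I)\|_F\ge c\alpha\sqrt n$, which gives $\mathrm{err}(\theta^{(0)})\ge c\alpha^2np$.

For each feasible $\theta$, the variable $\exp\{f(\theta^*)-f(\theta)\}$ is a likelihood ratio and has mean one. On the feasible set, $f$ is $Cnp$-Lipschitz in the entrywise maximum norm. That set has a $1/(np)$-net of size at most $(Cnp)^{K(n+2p)}$. Markov's inequality and a union bound give, with probability at least $1-e^{-(n+p)}$,

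$$
f(\theta^*)-\min f\le C(n+p)\log(n+p). \tag{A.1}
$$

Put $\bar r=1+\max r_{ij}$. For a direction $D=(D_W,D_P,D_A)$, define

$$
\|D\|_\kappa^2=\kappa_W\|D_W\|_F^2+\kappa_P\|D_P\|_F^2+\kappa_A\|D_A\|_F^2 .
$$

Regard $f$ as a function of $(Q,\Lambda)$. Its gradient has entries bounded by $C\bar r$, and hence operator norm at most $C\bar r\sqrt{np}$. Its Hessian is at most $C\bar rI$, because the terms $s_i\log\langle\lambda_i,e_i\rangle$ are concave.

Along a feasible segment with direction $D$, we have $\|Q'\|_F^2+\|\Lambda'\|_F^2\le C\|D\|_\kappa^2$. The matrices $Q''=2D_WD_P^\top$ and $\Lambda''=2D_WD_A^\top$ have nuclear norm at most $C\|D\|_\kappa^2/\sqrt{np}$. Thus $f''\le C\bar r\|D\|_\kappa^2$ along the segment.

The algorithm is projected gradient descent with step $\eta_0$ in the norm $\|\cdot\|_\kappa$. For $\eta_0\le c/\bar r$, the descent inequality gives

$$
\|\theta^{(\ell+1)}-\theta^{(\ell)}\|_\kappa^2\le2\eta_0\{f(\theta^{(\ell)})-f(\theta^{(\ell+1)})\}.
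$$

Sum this inequality and apply Cauchy–Schwarz and (A.1). We obtain

$$
\|\theta^{(\ell)}-\theta^{(0)}\|_\kappa^2\le C\eta_0\ell\,(n+p)\log(n+p).
$$

In the stated range of $\ell$, the right side is at most $\mathrm{err}(\theta^{(0)})/4$. Since $\sqrt{\mathrm{err}}$ is 1-Lipschitz in $\|\cdot\|_\kappa$, the claim follows. ∎

## Appendix B: Technical Lemmas

Lemmas B.1–B.3 assume the hypotheses of Theorem 4.1 with $C_0$ large. Their constants do not depend on $C_0$ or $C_1$. Note that $\epsilon^2\le1/C_0$.

**Lemma B.1.** With probability at least $1-\delta/4$, the following hold for all $t,i,j,h$.

- (a) The submatrix of $W_t$ with rows in $H_h$ has $K_t$th singular value at least $c_0\sqrt{n_t}/2$.
- (b) $\|E_t-Q_t\|\le CC_0^{-1/2}\nu\sqrt{mp}$.
- (c) $|e_{ti}|\asymp s_{ti}\asymp N$, $\ \omega_{ti}\asymp1$, and $\sum_ie_{tij}\le Cm\nu$.
- (d) $\sum_iy_{tij}\le Cm$ and $|p^{-1}\sum_jy_{tij}-1|\le C\epsilon$.

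*Proof.* (a) By Hoeffding's inequality, each entry of $\sum_{i\in H_h}w_{ti}w_{ti}^\top$ is within $c_0^2n_t/(12K)$ of its mean, except with probability $2e^{-cm}$. The mean is $W_t^\top W_t/3$. The smallest eigenvalue is then at least $c_0^2n_t/4$.

(b) Lemma C.2 with $x=CL$ gives the bound $C\{\sqrt{\nu(m+p)L}+L\}$. Now apply (4.2).

(c) By Lemma C.1, the bounds on each row sum and each column sum of $E_t$ fail with probability at most $2e^{-c\nu\min\{m,p\}}$. The claims about $s_{ti}$ and $\omega_{ti}$ follow from Assumption 3.1.

(d) Condition on values of $(E,s)$ that satisfy (c). Then $\sum_ir_{tij}$ is a sum of independent Bernoulli variables. Its mean is $\sum_is_{ti}\pi_{tij}\le C\sum_ie_{tij}\le Cm\nu$. So it is at most $Cm\nu$ except with probability $2e^{-m\nu}$. Since $y_{tij}\le Cr_{tij}/\nu$, the first claim follows.

For the second claim, average (2.2) over $j$. The first part is a centered Bernoulli sum with coefficients at most $C/N$ and total mean at most $N$. Given $(e,s)$ as in (c), the second part is a sum of $s\le CN$ independent centered terms, each bounded by $C/N$. Lemma C.1 and Hoeffding's inequality bound both parts by $C\epsilon$, except with probability $\delta/(20n)$.

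A union bound using (4.2) completes the proof. ∎

**Lemma B.2.** On the event of Lemma B.1, outside a further event of probability $\delta/4$, we have $\hat K_t=K_t$ for all $t$. After permuting columns within each window,

$$
\max_{t,i}\|\hat w_{ti}-w_{ti}\|\le C\epsilon,\qquad\|\Gamma_t\|_{\max}\le C/m,\qquad\|\hat\Gamma_t-\Gamma_t\|_{\max}\le C\epsilon/m .
$$

*Proof.* Suppress $t$ in the matrices. The matrix $Q$ has rank $K_t$, and $\sigma_{K_t}(Q)\ge c_0^2\nu\sqrt{n_tp}$. Lemma B.1(b) and Weyl's inequality give $\hat K_t=K_t$. In the rest of the proof, define $\Phi_h$ using $K_t$ singular vectors. It then depends only on fold $h$, and it agrees with the algorithm on this event.

The right singular space of each $Q_{(h)}$ has orthonormal basis $V=P(P^\top P)^{-1/2}$. The rows of $V$ have norm at most $\sqrt{K/p}/c_0$. By Lemma B.1(a,b) and Lemma C.4, the empirical singular vectors are within $CC_0^{-1/2}$ of $VO_h$ in Frobenius norm, for some orthogonal $O_h$. Projecting the rows cannot increase this distance. Likewise, $\hat U$ is within $CC_0^{-1/2}$ of an orthonormal basis of the column space of $W_{(3)}$.

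For large $C_0$, the matrices

$$
D_h=\frac{\Phi_h^\top P}{\nu\sqrt p},\qquad F=\frac{W_{(3)}^\top\hat U}{\sqrt m}
$$

therefore have all their singular values in $[c,C]$.

For $h\in\{1,2\}$ and $i\notin H_h$, let $\xi_{hi}=\Phi_h^\top(e_i-q_i)/(\nu\sqrt p)$. Condition on the folds and on $E_{(h)}$. Each coordinate of $\xi_{hi}$ is then a centered Bernoulli sum with coefficients at most $C/N$. Lemma C.1 and a union bound give $\|\xi_{hi}\|\le C\epsilon$ for all $t,h,i$, except with probability $\delta/4$.

Put $\Xi_h=m^{-1/2}[\xi_{hi}]_{i\in H_3}\hat U$. Since $\|\hat U\|=1$, we have $\|\Xi_h\|\le C\epsilon$. The definition of $x_i$ now reads

$$
x_i=(D_hF+\Xi_h)^{-1}(D_hw_i+\xi_{hi}).
$$

Hence $\|x_i-F^{-1}w_i\|\le C\epsilon$ for every $i$. The matrix $F^{-1}$ is the same for all three folds.

Lemma C.5 gives $\|\hat G-F^{-1}\|\le C\epsilon$ after a permutation. Therefore $\|\hat G^{-1}x_i-w_i\|\le C\epsilon$, and projection onto the simplex preserves this bound.

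Finally, $W^\top W/n_t\succeq c_0^2I$ and $\|\hat W^\top\hat W-W^\top W\|\le Cn_t\epsilon$. These give the bounds on $\Gamma$ and $\hat\Gamma$. ∎

**Lemma B.3.** On the event of Lemma B.1, outside a further event of probability $\delta/4$, the matrices of Section A.1 satisfy $\max\{\|\mathbf Z_P\|,\|\mathbf Z_A\|\}\le C\tau$.

*Proof.* *Independent entries.* Let the variables $X_{tij}$ be independent, each Bernoulli or Poisson, with $\sum_i\mathbb EX_{tij}\le Cm\nu$. Let $g_{tij}$ be constants with $|g_{tij}|\le C/(m\nu)$. Define a $p\times T$ matrix by

$$
Z_{jt}=\sum_ig_{tij}(X_{tij}-\mathbb EX_{tij}).
$$

We claim that

$$
(\mathbb E\|Z\|^L)^{1/L}\le C\tau. \tag{B.1}
$$

Put $\varsigma=(m\nu)^{-1/2}$. Lemma C.1 gives $\mathbb P\{|Z_{jt}|>C(\varsigma\sqrt x+\varsigma^2x)\}\le2e^{-x}$. By quantile coupling, there are independent variables $\chi_{jt}$, distributed as $\log2+\mathrm{Exp}(1)$, such that

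$$
|Z_{jt}|\le C\varsigma\sqrt{\chi_{jt}}\,\big(1+\varsigma\sqrt{\chi_{jt}}\big).
$$

Let $Z^\circ$ have entries $\zeta_{jt}\sqrt{\chi_{jt}}$, with independent random signs. These entries are independent, centered and sub-Gaussian. Apply symmetrization, then the contraction principle conditionally on $(Z,\chi)$ (Lemma C.6), and then Cauchy–Schwarz. This gives

$$
(\mathbb E\|Z\|^L)^{1/L}\le C\varsigma\,\Big\{\mathbb E\big(1+\varsigma\max_{j,t}\sqrt{\chi_{jt}}\big)^{2L}\Big\}^{1/(2L)}\big(\mathbb E\|Z^\circ\|^{2L}\big)^{1/(2L)}.
$$

The middle factor is at most $1+C\varsigma\sqrt{L+\log(pT)}$, which is bounded by (4.2). By Lemma C.3 and $L\le p$, the last factor is at most $C\sqrt{p+T}$. This proves (B.1).

*Reduction to one column per window.* For each $k\le K$, collect the $k$th column of every window, using zero if $k>K_t$. It suffices to bound each of the resulting $p\times T$ matrices, at the cost of a factor $\sqrt K$.

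For $\mathbf Z_P$, apply (B.1) with $g_{tij}=\Gamma_{tik}/\nu$. For the part of $\mathbf Z_A$ that comes from the first term of (2.2), apply it with $g_{tij}=\Gamma_{tik}\lambda_{tij}/q_{tij}$.

*The multinomial term.* Condition on values of $(E,s)$ that satisfy Lemma B.1(c). For one document, draw an infinite sequence of independent words from $\pi$. Let $r$ count the first $s$ words. Let $r'$ count the first $S$ words, where $S\sim\mathrm{Poisson}(s)$ is independent of the sequence. The coordinates of $r'$ are independent $\mathrm{Poisson}(s\pi_j)$ variables.

By exchangeability,

$$
\mathbb E[r'\mid r,S]=\frac{\min\{S,s\}}s\,r+(S-s)_+\pi .
$$

Put $\alpha=\mathbb E\min\{S,s\}/s$. Then $\mathbb E(S-s)_+=(1-\alpha)s$, and $1-\alpha=\mathbb E|S-s|/(2s)\le1/2$. Consequently,

$$
r-s\pi=\alpha^{-1}\,\mathbb E[r'-s\pi\mid r].
$$

Make this construction independently for every document. The multinomial noise matrix is then the conditional expectation of a matrix of the form in (B.1), with

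$$
X_{tij}=r'_{tij},\qquad g_{tij}=\frac{\Gamma_{tik}\,\omega_{ti}}{\alpha_{ti}\,q_{tij}} .
$$

The Poisson means satisfy $\sum_is_{ti}\pi_{tij}\le Cm\nu$. By Jensen's inequality, (B.1) also holds for the multinomial noise matrix.

Markov's inequality applied to the $L$th moments, with a union bound over the $3K$ matrices, completes the proof. ∎

The next lemma is a version of the usual oracle inequality for singular value shrinkage.

**Lemma B.4.** If $\|Z\|\le\kappa$, then for all matrices $M$ and $B$ of the same size as $Z$,

$$
\|\mathrm{SVT}_\kappa(M+Z+B)-M\|_F^2\le24\sum_\ell\min\{\sigma_\ell(M)^2,\kappa^2\}+3\|B\|_F^2 .
$$

*Proof.* Let $J$ be the number of singular values of $M$ above $\kappa$, and let $M_J$ be its rank-$J$ truncation. By Weyl's inequality, $\mathrm{SVT}_\kappa(M_J+Z)$ has rank at most $J$. It is within $2\kappa$ of $M_J$ in operator norm, and hence within $2\kappa\sqrt{2J}$ in Frobenius norm.

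The map $\mathrm{SVT}_\kappa$ is the proximal map of $\kappa$ times the nuclear norm (Cai et al., 2010, Theorem 2.1). It is therefore 1-Lipschitz in Frobenius norm. It follows that

$$
\|\mathrm{SVT}_\kappa(M+Z+B)-M\|_F\le2\|M-M_J\|_F+\|B\|_F+2\kappa\sqrt{2J}.
$$

Squaring gives the claim. ∎

**Lemma B.5.** In the setting of Section A.3, let $F_x$ be the law of a document at position $x$. There are a number $\eta\le1/4$ with $\eta^2\ge c(\log m)/N$, a law $\mu_0$ on $\{0\}\cup[\eta,2\eta]$, and a law $\mu_1$ on $[\eta,2\eta]$, such that

$$
\mu_0(\{0\})\ge m^{-1/2},\qquad\mathrm{TV}\Big(\int F_x\,d\mu_0(x),\int F_x\,d\mu_1(x)\Big)\le m^{-a-2}.
$$

*Proof.* Put $J=\lfloor(\log m)/5\rfloor$, $R=\sqrt{J/N}\le1$ and $\eta=\gamma R$, where $\gamma\le1/4$ is chosen below.

*Matching moments.* Take the nodes $x_l=\eta(1+l/J)$ for $0\le l\le J$. Lagrange interpolation gives weights $\varpi_l$ such that $\varphi(0)=\sum_l\varpi_l\varphi(x_l)$ for every polynomial $\varphi$ of degree at most $J$. They satisfy

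$$
\sum_l|\varpi_l|\le\sum_l\frac{(2J)^J}{l!\,(J-l)!}=\frac{(4J)^J}{J!}\le\sqrt m .
$$

Let $\mu_1$ be proportional to $\sum_l(\varpi_l)_+\delta_{x_l}$, and let $\mu_0$ be proportional to $\delta_0+\sum_l(\varpi_l)_-\delta_{x_l}$. Since $\sum_l\varpi_l=1$, the two normalizing constants agree, and they are at most $\sqrt m$. So the first $J$ moments agree and $\mu_0(\{0\})\ge m^{-1/2}$.

*Expanding the likelihood.* Extend $q(x)$, $\lambda(x)$ and $\pi(x)$ to complex $z$ with $|z|\le1$. On this disk $|\lambda_j(z)-1|\le2\beta\le1/2$. The likelihood ratio $\mathrm{LR}_z=dF_z/dF_0$ therefore extends holomorphically to a neighborhood of the disk. Also, $|\pi_j(z)/\pi_j(0)-1|\le C|z|$ whenever $e_j=1$.

For $e\neq0$ we have $\sum_j\pi_j(z)=1$. Given $(e,s)$, the multinomial factor of $\mathrm{LR}_z$ thus has second absolute moment

$$
\Big(\sum_{j:e_j=1}\frac{|\pi_j(z)|^2}{\pi_j(0)}\Big)^s=\Big(1+\sum_{j:e_j=1}\frac{|\pi_j(z)-\pi_j(0)|^2}{\pi_j(0)}\Big)^s\le\exp(C|z|^2|e|).
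$$

Integrating over $e$ gives

$$
\mathbb E_0|\mathrm{LR}_z|^2\le\prod_j\Big(\exp(C|z|^2)\frac{|q_j(z)|^2}{q_j(0)}+\frac{|1-q_j(z)|^2}{1-q_j(0)}\Big)\le(1+C\nu|z|^2)^p\le\exp(CN|z|^2).
$$

Write $\mathrm{LR}_z=\sum_kf_kz^k$. Parseval's identity on the circle $|z|=R$ gives $\|f_k\|_{L^2(F_0)}\le R^{-k}\exp(CJ)$.

The terms with $k\le J$ cancel between the two mixtures. The total variation distance is therefore at most

$$
\sum_{k>J}\|f_k\|_{L^2(F_0)}(2\eta)^k\le\exp(CJ)\sum_{k>J}(2\gamma)^k\le(C\gamma)^J .
$$

Since $J\ge(\log m)/10$, this is at most $m^{-a-2}$ once $\gamma$ is small enough in terms of $a$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1** (Bernstein's inequality; Boucheron et al., 2013, Chapter 2). Let $X_i$ be independent Bernoulli or Poisson variables with $\sum_i\mathbb EX_i\le\mu$, and let $|g_i|\le g$. Then $|\sum_ig_i(X_i-\mathbb EX_i)|\le g(\sqrt{2\mu x}+x)$ with probability at least $1-2e^{-x}$.

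**Lemma C.2** (Tropp, 2012, Theorem 1.6). Let $Z$ be a $k_1\times k_2$ matrix with independent centered entries, bounded by $1$ and with variance at most $v$. Then $\|Z\|\le\sqrt{2v\max\{k_1,k_2\}x}+x$ with probability at least $1-(k_1+k_2)e^{-x}$.

**Lemma C.3** (Vershynin, 2018, Theorem 4.4.5). Let $Z$ be a $k_1\times k_2$ matrix with independent centered entries of bounded sub-Gaussian norm. Then $\|Z\|\le C(\sqrt{k_1}+\sqrt{k_2}+x)$ with probability at least $1-2e^{-x^2}$.

**Lemma C.4** (Wedin, 1972). Let $M$ have rank $k$, and let $\|Z\|\le\sigma_k(M)/2$. Let $V$ and $\hat V$ contain the $k$ leading right singular vectors of $M$ and $M+Z$. Then $\|\hat V-VO\|_F\le C\sqrt k\,\|Z\|/\sigma_k(M)$ for some orthogonal $O$. The same holds for left singular vectors.

**Lemma C.5** (Gillis and Vavasis, 2014, Theorem 3). Let $G$ be a $k\times k$ matrix with $k\le K$ and singular values in $[c,C]$. Let the $w_i$ lie in the simplex and include all its vertices. There are $c',C'>0$, depending only on $c,C,K$, with the following property. If $\max_i\|x_i-Gw_i\|\le\epsilon'\le c'$, then the $k$ points selected by SPA are, in some order, within $C'\epsilon'$ of the columns of $G$.

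**Lemma C.6** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4). Let $k\ge1$, and let the $\zeta_i$ be independent random signs.

- For independent centered random vectors $X_i$ in a normed space, independent of the signs, $\mathbb E\|\sum_iX_i\|^k\le2^k\,\mathbb E\|\sum_i\zeta_iX_i\|^k$.
- For fixed vectors $x_i$ and numbers $|g_i|\le1$, $\mathbb E\|\sum_ig_i\zeta_ix_i\|^k\le\mathbb E\|\sum_i\zeta_ix_i\|^k$.
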